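\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ddd}{\,\mathrm{d}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vh}{\mathbf{h}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\EMVar}{EMVar}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\id}{id}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\begin{document}

\title{An elementary convergence proof for estimatable variation neural networks applied to scalar hyperbolic conservation laws}
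\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Luk\'a\v{c}ov\'a-Medvi\v{d}ov\'a and Schneider that estimatable variation neural networks with vanishing loss converge to the admissible solution of a scalar conservation law. One inequality for monotone functions replaces the theory of $BV$ functions. The original proof quotes Panov's theorem on uniqueness under a single entropy condition; we prove it with one test function. The flux need only be convex. We also correct three details in the printed definition of the loss and show by example that the theorem fails without these corrections.
\end{abstract}

{\bf Keywords:} neural network, monotone function, convergence, single entropy condition, scalar hyperbolic conservation laws

{\bf MSC codes:} 65M12, 35L65, 35A02

\section{Introduction}\label{sec:intro}

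A computable loss sees a neural network at only finitely many points. A small loss therefore says little unless the network is controlled between these points, and near a shock such control cannot come from uniform bounds on derivatives. Luk\'a\v{c}ov\'a-Medvi\v{d}ov\'a and Schneider \cite{LS} obtain it from monotonicity. Their estimatable variation neural networks (EVNNs) are sums of monotone networks. For a scalar conservation law with convex flux they define losses $\Loss_n$ of finite volume type and establish the following main result \cite[Theorem 4.4]{LS}.

\begin{theorem}[Informal]
If $\eta_n$ are EVNNs with $\Loss_n(\eta_n)\to0$, then $\eta_n$ converges in $L^1$ to the admissible weak solution.
\end{theorem}

The proof in \cite{LS} first bounds the total variation of an EVNN. It then uses the compactness theorem, the trace and divergence theorems and the composition estimate for $BV$ functions, together with the fact that the derivative of a continuous $BV$ function does not charge lines. This shows that every limit is a weak solution satisfying \emph{one} entropy inequality. The hardest step, that such a solution is unique, is quoted from \cite{Panov,DOW,KV}.

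We prove the precise statement, Theorem~\ref{thm:convergence}, from two elementary inequalities.
\begin{itemize}
\item Moving the argument of an EVNN by at most $h$, in any measurable way, changes it by $O(h)$ in $L^1$ (Lemma~\ref{lem:move}). Rounding to a fixed finite set gives compactness, and rounding to the grid lines gives consistency. The network is never differentiated.
\item After an affine change of the entropy, a certain function of one real variable is negative (Lemma~\ref{lem:sign}). If two admissible solutions were different, this would make the integrand of the entropy inequality negative wherever a suitable test function is positive.
\end{itemize}
Apart from Jensen's inequality, mollification and basic facts on Lipschitz functions, the proof quotes nothing. In particular it uses no $BV$ theory, no Kruzhkov theory and no viscosity solutions.

The paper is organized as follows. We close this section with an account of earlier work. Section~\ref{sec:EVNN} recalls the networks and proves the first inequality. Section~\ref{sec:application} proves uniqueness and then convergence. Appendix~\ref{app:loss}, which is not needed for the proof, justifies the corrections to the loss listed in Remark~\ref{rem:corrections}.

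\subsection{Solution learning and single entropy conditions}

Patel et al.\ \cite{Patel} trained networks on flux balances over space-time cells. Error estimates for networks trained with the whole family of Kruzhkov entropies were obtained, under various hypotheses, by De Ryck et al.\ \cite{wPINN}, Oubarka et al.\ \cite{WE} and Cao et al.\ \cite{CLL}. They do not apply to the loss of \cite{LS}, which contains only one entropy.

Panov \cite{Panov} first proved that one strictly convex entropy suffices for uniqueness. De Lellis, Otto and Westdickenberg \cite{DOW} gave another proof, which Cao and Chen \cite{CC} extended to general convex fluxes. These two works use commutator estimates for averages of the solution to show that its potential is a viscosity solution of a Hamilton--Jacobi equation, and then appeal to the theory of such equations. They also allow unbounded solutions and certain entropy sources, which we do not need. Krupa and Vasseur \cite{KV} gave a proof by relative entropy with shifts, for solutions with strong traces.

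Our uniqueness proof is closest to \cite{DOW}. The passage to potentials, the use of Jensen's inequality and the localization to level sets near a touching point are taken from there. Comparison with a mollified subsolution is a standard device for convex Hamiltonians, cf.\ \cite{Lions}. Inequality \eqref{eq:chebyshev} below is Chebyshev's; it is familiar from compensated compactness \cite{Tartar} and also appears in \cite{CC,KV}. What we add is the pointwise Lemma~\ref{lem:sign}, which makes the averages, the commutator estimates and the associated limit unnecessary.

Lemma~\ref{lem:move} is a continuous form of the telescoping argument behind quadrature for monotone functions, see Papageorgiou \cite{Papa}. The summation by parts in Section~\ref{sec:convergence} is that of Lax and Wendroff \cite{LW}. The general scheme of compactness, consistency and uniqueness is classical and is also the one followed in \cite{LS}.

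\section{Estimatable variation neural networks}\label{sec:EVNN}

In this section we isolate the only property of the networks that we need. Let $\Omega=[0,T]\times[0,L]$, with points $\vz=(t,x)$. We call $f\colon\Omega\to\reals$ \emph{monotone} if it is nondecreasing in each variable after possibly reversing one or both axes. We write $\osc f=\sup_\Omega f-\inf_\Omega f$.

\begin{definition}[EVNNs, \cite{LS}]
A network has an architecture of type (A) if it is a finite sum of subnetworks $\eta_i(\pm t,\pm x)$, where each $\eta_i$ is a feedforward network with nonnegative weights, a nondecreasing activation function and an affine output layer. In an architecture of type (A$'$) the output weights may have either sign.
\end{definition}

Throughout, the activation function is continuous, as in \cite[Theorem 4.4]{LS}. For both types, the network and its \emph{estimated M-variation} are given by finite sums
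\begin{equation}\label{eq:decomposition}
\eta=\sum_j f_j,\qquad \EMVar(\eta)=\sum_j\osc f_j,\qquad f_j\text{ continuous and monotone}.
\end{equation}
For type (A) the $f_j$ are the subnetworks. For type (A$'$) they are the neurons of the last hidden layers multiplied by their output weights, and the output biases.

\begin{lemma}\label{lem:move}
If a measurable map $\Phi\colon\Omega\to\Omega$ changes each coordinate by at most $h$, then
\[
\|\eta\circ\Phi-\eta\|_{L^1(\Omega)}\le 2h(T+L)\EMVar(\eta).
\]
\end{lemma}

\begin{proof}
It suffices to treat one summand $f$ of \eqref{eq:decomposition}. We may assume that $f$ is nondecreasing in both variables and that $0\le f\le\osc f$. Extending $f$ to $\reals^2$ by the nearest point projection onto $\Omega$ preserves these properties. With $\vh=(h,h)$, both $f(\vz)$ and $f(\Phi(\vz))$ lie between $f(\vz-\vh)$ and $f(\vz+\vh)$. Hence
\[
\int_\Omega|f\circ\Phi-f|\le\int_{\Omega+\vh}f-\int_{\Omega-\vh}f
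\le\big|(\Omega+\vh)\setminus(\Omega-\vh)\big|\osc f\le 2h(T+L)\osc f.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:quadrature}
On a segment parallel to an axis, the same proof gives the bound $2h\EMVar(\eta)$. Thus, for Lipschitz $G$, a Riemann sum with step $h$ computes the integral of $G(\eta)$ over the segment with error at most $2h\Lip(G)\EMVar(\eta)$.
\end{remark}

\section{Application to scalar hyperbolic conservation laws}\label{sec:application}

We now turn to the problem
\[
\partial_tu+\partial_xF(u)=0,\qquad u(0,\cdot)=u_0\in L^\infty([0,L]),
\]
with periodic boundary conditions. The flux $F\colon\reals\to\reals$ is convex; in \cite{LS} it is also $C^2$ and strictly convex. An \emph{entropy pair} consists of locally Lipschitz functions $S,Q$ with $S$ strictly convex and $Q'=F'S'$ almost everywhere. Let $PT$ be the set of smooth functions on $[0,T]\times\reals$ which are $L$-periodic in $x$ and vanish near $t=T$.

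\begin{definition}[Admissible weak solution]
A function $u\in L^\infty(\Omega)$ is an admissible weak solution if
\begin{equation}\label{eq:weak}
\int_\Omega u\,\partial_t\varphi+F(u)\,\partial_x\varphi\ddd\vz+\int_0^Lu_0\,\varphi(0,\cdot)\ddd x=0
\qquad\text{for all }\varphi\in PT
\end{equation}
and if, for some entropy pair $(S,Q)$,
\begin{equation}\label{eq:entropy}
\int_\Omega S(u)\,\partial_t\varphi+Q(u)\,\partial_x\varphi\ddd\vz+\int_0^LS(u_0)\,\varphi(0,\cdot)\ddd x\ge0
\qquad\text{for all }0\le\varphi\in PT.
\end{equation}
\end{definition}

The definition in \cite{LS} is phrased for integrable $u$, but the solution identified in the convergence theorem there is the bounded one of \cite[Theorem 4.2]{LS}.

We extend $u$ and $u_0$ periodically. By summing translates of the test function, \eqref{eq:weak} and \eqref{eq:entropy} hold with integrals over $x\in\reals$ for test functions in $C_c^\infty([0,T)\times\reals)$. By mollification they also hold for Lipschitz test functions with compact support in $(0,T)\times\reals$.

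\subsection{Uniqueness of admissible weak solutions}

\begin{lemma}\label{lem:sign}
Let $(S,Q)$ be an entropy pair, let $B>0$ and let $\tau,p\in\reals$ satisfy $\tau+F(p)<0$. There are constants $a,b,c$ such that $\tilde S(s)=S(s)-cs+a$ and $\tilde Q(s)=Q(s)-cF(s)+b$ satisfy
\[
\max_{|s|\le B}\Big[\tilde S(s)\big(\tau+F(s)\big)+\tilde Q(s)(p-s)\Big]<0.
\]
\end{lemma}

\begin{proof}
After a first change of this form, with $c$ a subgradient of $S$ at $p$, we have $S(p)=Q(p)=0$ and $S(s)>0$ for $s\ne p$. Since $S'$ and $F'$ are nondecreasing,
\begin{equation}\label{eq:chebyshev}
(s-p)Q(s)-S(s)\big(F(s)-F(p)\big)=\frac12\int_p^s\!\!\int_p^s\big(S'(y)-S'(\xi)\big)\big(F'(y)-F'(\xi)\big)\ddd y\ddd\xi\ge0.
\end{equation}
Hence, for $\alpha>0$,
\[
\big(S(s)+\alpha\big)\big(\tau+F(s)\big)+Q(s)(p-s)\le S(s)\big(\tau+F(p)\big)+\alpha\big(\tau+F(s)\big).
\]
The right-hand side is negative wherever $\tau+F(s)<0$. The remaining $s\in[-B,B]$ form a compact set not containing $p$, on which $S(s)(\tau+F(p))$ is bounded above by a negative constant. Thus $(S+\alpha,Q)$ is the required pair for small $\alpha$.
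\end{proof}

\begin{theorem}[Uniqueness, cf.\ \cite{Panov,DOW,CC}]\label{thm:uniqueness}
Two admissible weak solutions $u,v$ with the same initial data coincide almost everywhere, even if their entropy pairs differ.
\end{theorem}

\begin{proof}
Define the potential
\[
U(t,x)=\int_0^xu_0(y)\ddd y-\int_0^tF(u(s,x))\ddd s,
\]
and define $V$ from $v$ in the same way. Then $\partial_tU=-F(u)$. Testing \eqref{eq:weak} with $\int_t^T\chi(s,x)\ddd s$, where $\chi\in C_c^\infty((0,T)\times\reals)$, gives $\partial_xU=u$. So $U$ and $V$ have Lipschitz representatives on $[0,T]\times\reals$. They agree at $t=0$, and both change by the constant $\int_0^Lu_0$ under $x\mapsto x+L$. By symmetry it suffices to show $U\le V$.

Suppose that $U>V$ at a point $(t_1,x_1)$, with $t_1<T_1<T$. Let $g^\gamma(\vz)=\int g(\vz+\gamma\mathbf y)\kappa(\mathbf y)\ddd\mathbf y$, where $\kappa$ is a smooth probability density supported in $(0,1)^2$ and $0<\gamma<T-T_1$. On $[0,T_1)\times\reals$ consider the smooth function $\zeta=U^\gamma-\gamma/(T_1-t)$. By Jensen's inequality,
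\begin{equation}\label{eq:sub}
\partial_t\zeta+F(\partial_x\zeta)=-(F(u))^\gamma+F(u^\gamma)-\frac{\gamma}{(T_1-t)^2}<0.
\end{equation}
The function $W=\zeta-V$ is periodic in $x$ and tends uniformly to $-\infty$ as $t\to T_1$. Fix $\gamma$ so small that $W(t_1,x_1)>\max W(0,\cdot)$. Then $W$ attains its maximum at some $\vz_0\in(0,T_1)\times\reals$. Put $(\tau,p)=\nabla\zeta(\vz_0)$. By \eqref{eq:sub} we may apply Lemma~\ref{lem:sign} to the entropy pair of $v$, with $B>\|v\|_\infty$, and obtain $(\tilde S,\tilde Q)$.

For small $\delta>0$ take the Lipschitz test function
\[
\varphi(\vz)=\max\big\{W(\vz)-W(\vz_0)+\delta^2-|\vz-\vz_0|^2,\ 0\big\}.
\]
It is positive at $\vz_0$ and vanishes for $|\vz-\vz_0|\ge\delta$. Its gradient is zero almost everywhere on $\{\varphi=0\}$. Almost everywhere on the nonempty open set $\{\varphi>0\}$ we have
\[
\partial_t\varphi=\tau+F(v)+O(\delta),\qquad \partial_x\varphi=p-v+O(\delta),
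\]
with constants depending only on $\zeta$. For small $\delta$, Lemma~\ref{lem:sign} therefore gives
\[
\int\tilde S(v)\,\partial_t\varphi+\tilde Q(v)\,\partial_x\varphi\ddd\vz<0.
\]
The constants $a,b$ do not contribute to this integral because $\int\nabla\varphi=0$, and $c$ does not contribute because of \eqref{eq:weak}. This contradicts \eqref{eq:entropy} for $v$.
\end{proof}

\subsection{Convergence of minimizers}\label{sec:convergence}

Fix an entropy pair $(S,Q)$ and a threshold $R>0$. For each $n$ take a grid $0=t_0<\dots<t_{K_n}=T$, $0=x_0<\dots<x_{M_n}=L$ with largest step $h_n$. The residual of $\eta$ on the cell $(k,m)$ with respect to a pair of functions $(G,H)$ is
\[
\rho_{km}[G,H]=\int_{x_{m-1}}^{x_m}G(\eta(t_k,x))-G(\eta(t_{k-1},x))\ddd x
+\int_{t_{k-1}}^{t_k}H(\eta(t,x_m))-H(\eta(t,x_{m-1}))\ddd t.
\]
Write $r_{km}=\rho_{km}[\id,F]$, $e_{km}=\rho_{km}[S,Q]$ and $(y)_+=\max\{y,0\}$. The loss of \cite[Section 4.1]{LS}, with entropy tolerance $\epsilon_n\ge0$, is
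\begin{equation}\label{eq:loss}
\begin{aligned}
\loss_n(\eta)={}&\sum_{k,m}|r_{km}|+\sum_{k,m}(e_{km}-\epsilon_n)_++\int_0^L|\eta(0,x)-u_0(x)|\ddd x\\
&+\int_0^T|\eta(t,0)-\eta(t,L)|\ddd t+\big(\EMVar(\eta)-R\big)_+.
\end{aligned}
\end{equation}
The fully discrete loss $\Loss_n$ results from replacing each integral by any approximation with error at most $\mathcal E_n$, cf.\ Remark~\ref{rem:quadrature}. The parameters satisfy
\begin{equation}\label{eq:parameters}
h_n\to0,\qquad K_nM_n\mathcal E_n\to0,\qquad K_nM_n\epsilon_n\to0.
\end{equation}

\begin{remark}\label{rem:corrections}
This is the setting that the proof in \cite{LS} uses. The printed text differs from it in three places.
\begin{enumerate}
\item[(i)] It asks only for $\epsilon_n\to0$, although the proof adds up this tolerance over all cells.
\item[(ii)] In the display for $\Loss_n$, the positive part in the entropy term stands outside the sum.
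\item[(iii)] In the same display, the boundary integrand is $|F(\eta(t,0))-F(\eta(t,L))|$.
\end{enumerate}
The last two conflict with \cite[Lemma 4.3]{LS}, which treats $\Loss_n$ as the quadrature of \eqref{eq:loss}. Taken literally, each of the three makes the theorem false, see Example~\ref{ex:counter}.
\end{remark}

\begin{theorem}[Convergence]\label{thm:convergence}
Let $u$ be an admissible weak solution with initial data $u_0\in L^\infty([0,L])$. If networks $\eta_n$ of type (A) or (A$'$) with continuous activation function satisfy $\Loss_n(\eta_n)\to0$, then $\eta_n\to u$ in $L^1(\Omega)$.
\end{theorem}

\begin{proof}
The loss contains $8K_nM_n+2$ integrals, so $|\Loss_n-\loss_n|\le(8K_nM_n+2)\mathcal E_n$. By \eqref{eq:parameters} we get $\loss_n(\eta_n)\to0$, and the residuals of $\eta_n$ satisfy
\begin{equation}\label{eq:residuals}
\sum_{k,m}|r_{km}|\to0,\qquad\sum_{k,m}(e_{km})_+\to0.
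\end{equation}
We may assume $\loss_n(\eta_n)\le1$. Then $\osc\eta_n\le\EMVar(\eta_n)\le R+1$, and the initial term of the loss gives $|\eta_n|\le B\coloneqq\|u_0\|_\infty+1/L+R+1$.

\emph{Compactness.} Given $h>0$, choose a map $\Phi$ as in Lemma~\ref{lem:move} with finitely many values. The step functions $\eta_n\circ\Phi$ lie in a bounded subset of a finite-dimensional space, and $\|\eta_n-\eta_n\circ\Phi\|_{L^1}\le2h(T+L)(R+1)$. Hence $(\eta_n)$ is totally bounded in $L^1(\Omega)$. It remains to show that the limit $v$ of any convergent subsequence equals $u$. Note that $|v|\le B$.

\emph{Consistency.} Denote by $t^-<t^+$ and $x^-<x^+$ the endpoints of the grid intervals containing $t$ and $x$. Let $\varphi\in PT$ and let $(G,H)$ be $(\id,F)$ or $(S,Q)$. Summation by parts in $k$ and in $m$ gives the identity
\begin{align*}
-\sum_{k,m}\varphi(t_k,x_m)\,\rho_{km}[G,H]
={}&\int_\Omega G(\eta_n(t^-,x))\,(\partial_t\varphi)(t,x^+)+H(\eta_n(t,x^-))\,(\partial_x\varphi)(t^+,x)\ddd\vz\\
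&+\int_0^LG(\eta_n(0,x))\,\varphi(0,x^+)\ddd x\\
&+\int_0^T\big[H(\eta_n(t,0))-H(\eta_n(t,L))\big]\varphi(t^+,0)\ddd t.
\end{align*}
By Lemma~\ref{lem:move} with $h=h_n$, both $\eta_n(t^-,x)$ and $\eta_n(t,x^-)$ converge to $v$ in $L^1(\Omega)$ along the subsequence. The factors containing $\varphi$ converge uniformly, $G$ and $H$ are Lipschitz on $[-B,B]$, and the initial and boundary terms of \eqref{eq:loss} tend to zero. So the right-hand side converges to
\[
\int_\Omega G(v)\,\partial_t\varphi+H(v)\,\partial_x\varphi\ddd\vz+\int_0^LG(u_0)\,\varphi(0,\cdot)\ddd x.
\]
By \eqref{eq:residuals} this limit is zero for $(\id,F)$, and it is nonnegative for $(S,Q)$ if $\varphi\ge0$. Thus $v$ is an admissible weak solution, and $v=u$ by Theorem~\ref{thm:uniqueness}.
\end{proof}

\appendix

\section{Extended discussion of the loss function}\label{app:loss}

We first show that none of the three variants in Remark~\ref{rem:corrections} excludes a stationary expansion shock.

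\begin{example}\label{ex:counter}
Let $F(s)=S(s)=s^2/2$, $Q(s)=s^3/3$, $T=L=1$ and $R=4$. Use uniform grids with $K_n=M_n=N=2n+1$, and consider the time-independent networks
\[
\eta^{(1)}_\lambda=\tanh\big(\lambda(x-\tfrac14)\big)+\tanh\big(\lambda(\tfrac34-x)\big)-1,
\qquad
\eta^{(2)}_\lambda=\tanh\big(\lambda(\tfrac12-x)\big),\qquad\lambda>0.
\]
They are of type (A) with $\EMVar\le4$. As $\lambda\to\infty$ they converge to step functions $w^{(1)},w^{(2)}$ with values $\pm1$, which we take as initial data. No jump lies on a grid line, since $N$ is odd. For fixed $n$ and $\lambda\to\infty$ we therefore have $r_{km}\to0$. Moreover, $e_{km}$ tends to $2/(3N)$ on cells with an upward jump, to $-2/(3N)$ on cells with a downward jump, and to $0$ on all other cells.

For $\eta^{(1)}_\lambda$, all terms of \eqref{eq:loss} other than the entropy term tend to zero. The entropy term does too if $\epsilon_n=1/N$, which variant (i) allows. It also does under variant (ii), for any $\epsilon_n\ge0$, because $\sum_{k,m}e_{km}\to0$. For $\eta^{(2)}_\lambda$, all terms other than the boundary term tend to zero, and that term vanishes under variant (iii).

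In each case a sufficiently large $\lambda=\lambda_n$ gives networks whose loss tends to zero and which converge to the stationary function $w^{(i)}$. Its periodic extension has a jump from $-1$ to $1$. This violates \eqref{eq:entropy} for every entropy pair, because $Q(1)-Q(-1)=\int_{-1}^1sS'(s)\ddd s>0$. So the limit differs from the admissible weak solution, which exists for all bounded periodic data by \cite{Kruzhkov}.
\end{example}

The example shows that boundedness of $(K_n+M_n)\epsilon_n$ is not enough. For continuously differentiable entropies, convergence of this quantity to zero already suffices.

\begin{proposition}
If $S\in C^1(\reals)$, then Theorem~\ref{thm:convergence} remains true with the last condition in \eqref{eq:parameters} replaced by $(K_n+M_n)\epsilon_n\to0$.
\end{proposition}

\begin{proof}
That condition was used only to obtain $\sum(e_{km})_+\to0$. Below, $C$ is independent of $n$ and of $\delta>0$. The oscillations of a monotone function over the cells telescope along each of the $K_n+M_n-1$ diagonals in its direction of monotonicity. By \eqref{eq:decomposition}, the oscillation of $\eta_n$ thus exceeds $\delta$ on at most $C(K_n+M_n)/\delta$ cells. On these we use $(e_{km})_+\le(e_{km}-\epsilon_n)_++\epsilon_n$.

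On any other cell let $c=S'(s)$, where $s$ is a value of $\eta_n$ on that cell. Then
\[
e_{km}=c\,r_{km}+\rho_{km}[S-c\id,\,Q-cF].
\]
On the range of $\eta_n$ over the cell, both functions in brackets have Lipschitz constant at most $C\omega(\delta)$, where $\omega$ is the modulus of continuity of $S'$ on $[-B,B]$. Hence $|e_{km}|\le C|r_{km}|+C\omega(\delta)d_{km}$ with
\[
d_{km}=\int_{x_{m-1}}^{x_m}|\eta_n(t_k,x)-\eta_n(t_{k-1},x)|\ddd x+\int_{t_{k-1}}^{t_k}|\eta_n(t,x_m)-\eta_n(t,x_{m-1})|\ddd t.
\]
By \eqref{eq:decomposition} we have $\sum_{k,m}d_{km}\le(T+L)(R+1)$. Altogether,
\[
\sum_{k,m}(e_{km})_+\le C\Big(\loss_n(\eta_n)+\frac{(K_n+M_n)\epsilon_n}{\delta}+\omega(\delta)\Big).
\]
Letting $n\to\infty$ and then $\delta\to0$ proves the claim.
\end{proof}

\end{document}
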